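# The complexity of weak linear multilevel programming problems with an unbounded number of levels and a limit to reducibility methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** A weak (pessimistic) linear bilevel problem can be reduced to single-level disjoint bilinear programming. We ask what remains of this when the number of levels is part of the input. We prove that comparing the optimal value with a given number is then complete for AEXP(poly), alternating exponential time with polynomially many alternations. This holds under both the weak and the optimistic convention. Hardness persists for continuous zero-sum problems in which each level has a bounded number of variables and constraints, bounded integer coefficients, and a nonempty compact feasible set depending only on the level directly above. It follows, without any unproved hypothesis, that no polynomial-time reduction to disjoint bilinear or mixed-integer linear programming exists. For zero-sum problems with nonempty bounded feasible sets we obtain two further results. With a fixed number $k\ge2$ of levels, $n$ variables and polynomially bounded integer data, the value has order $n^{k-1}$ digits in the worst case, up to a logarithmic factor. With any number of levels, the value can be approximated in polynomial space. For general weak problems, in contrast, distinguishing the value 0 from the value 1 is already AEXP(poly)-hard.

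**Keywords:** Multilevel programming; Weak Stackelberg problem; Single-level reduction; Computational complexity; Principal-agent

**MSC:** 90C26; 90C60; 91A65

## 1. Introduction

Multilevel programming describes decisions that pass down a hierarchy, each decision maker anticipating the optimal reactions of those below. Models and applications are surveyed in [13]. When reactions are not unique, a cautious decision maker plans for the worst of them. The resulting problem is called weak, or pessimistic.

The usual way to solve such a problem is to remove the hierarchy. For the weak linear bilevel problem, Aboussoror and Mansouri [1] did so with a penalty parameter. Zheng, Zhang, Zhang and Lu [21], whose paper is our starting point, dispensed with the parameter: although the problem has three nested layers of optimization, duality reduces it to disjoint bilinear programming. Further reformulations were given by Zeng [20], Henke et al. [10], and Stein and Zemkoho [16]. In the linear case these results agree with the membership of bilevel linear optimization in NP [4]; see also [5] for its parameterized complexity.

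For deeper hierarchies, Jeroslow [12] and Blair [3] proved that linear problems with $k$ levels are $\Sigma^p_{k-1}$-hard. Sugishita and Carvalho [18,19] recently classified decision problems for the optimistic version with fixed $k$. Feasibility, for example, is $\Sigma^p_{k-1}$-complete. These bounds exclude a polynomial single-level reduction only if the polynomial hierarchy does not collapse. They also suggest that the problem with arbitrarily many levels should be PSPACE-complete, like quantified Boolean formulas.

We determine the complexity of that problem and find that it is hard even for nondeterministic exponential time. The hard instances have the following features:

(i) All variables are continuous and lie in $[0,1]$, and all coefficients are bounded integers.

(ii) Each level has a bounded number of variables and constraints. Its feasible set is never empty and depends only on the decision of its immediate superior.

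(iii) Each level minimizes or maximizes one common linear function of all the variables. Hence solutions exist, and the value does not depend on tie-breaking.

Our contributions are the following.

(i) With the number of levels in the input, the threshold problem for weak or optimistic linear multilevel programming is AEXP(poly)-complete (Theorem 4.1).

(ii) This gives unconditional lower bounds. The problem lies outside the polynomial hierarchy, and even nondeterministic algorithms need time exponential in the number of levels (Theorem 4.2).

(iii) For zero-sum problems with nonempty bounded feasible sets and fixed $k\ge2$, we find the exact exponent, $k-1$, in the growth of the number of digits of the value (Theorem 5.1).

(iv) The reduction in [21] turns a weak bilevel problem into a zero-sum problem with the same value. For arbitrarily many levels, no such polynomial-time transformation into zero-sum problems with nonempty bounded feasible sets exists unless PSPACE = AEXP(poly) (Corollary 5.1).

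The methods come from the study of the first-order theory of real addition. Fischer and Rabin [9] proved that this theory requires exponential time, Ferrante and Rackoff [7] gave a decision procedure, and Berman [2] determined its complexity. Sontag [15] treated a fixed number of alternations. From this work we borrow the storage of long words in real numbers and the use of a universal quantifier to merge several copies of a formula [8,9,17].

The logical lower bounds do not apply directly, because they use negation, strict inequalities and unbounded variables, whereas a problem with features (i)–(iii) has compact feasible sets and continuous value functions. Our construction simulates alternating computations using only closed conditions on a cube of fixed dimension.

Section 2 gives the definitions. Section 3 proves the upper bound and translates a simple kind of game into a multilevel problem. Section 4 proves the main theorems. Section 5 studies precision and approximation, Section 6 treats a principal-agent hierarchy, and Section 7 concludes.

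## 2. Formulation and basic definitions

### 2.1 Alternating exponential time

AEXP(poly) is the class of languages decided by alternating Turing machines [6] that, on inputs of length $m$, run in time $2^{m^{O(1)}}$ and alternate $m^{O(1)}$ times. It is closed under complement, and

$$\mathrm{PSPACE}\subseteq \mathrm{EXP}\subseteq \mathrm{NEXP}\subseteq \mathrm{AEXP(poly)}\subseteq \mathrm{EXPSPACE}.$$

Completeness refers to polynomial-time many-one reductions. We use two published results.

**(F1)** The set of true first-order sentences of $(\mathbb R,+,<,0,1)$ is AEXP(poly)-complete [2].

**(F2)** There are languages in $\mathrm{NTIME}(2^m)\setminus\mathrm{NTIME}(2^{m/2})$ and, for every integer $a\ge2$, in $\mathrm{NTIME}(m^a)\setminus\mathrm{NTIME}(m^{a-1})$ [14].

### 2.2 Weak linear multilevel problem

Levels $1,\dots,k$ choose vectors $x_1,\dots,x_k$ in this order. Write $x=(x_1,\dots,x_k)\in\mathbb R^n$ and $x_{<i}=(x_1,\dots,x_{i-1})$, and define $x_{\le i}$ similarly. Level $i$ has the cost $f_i(x)=c_i^{\top}x$ and the feasible set

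$$Y_i(x_{<i})=\Big\{x_i:\ \sum_{j\le i}A_{ij}x_j\le b_i\Big\}.$$

The data are integers, and $N$ denotes the encoding length. Let $H_i$ be the polyhedron of histories $x_{\le i}$ that satisfy the constraints of levels $1,\dots,i$. The set $H_0$ consists of the empty history.

**Definition 2.1.** Put $S_{k+1}(x)=\{x\}$ for $x\in H_k$. For $i=k,\dots,1$ and $h\in H_{i-1}$, the set $S_i(h)$ of rational outcomes is defined as follows.

(a) *Weak convention.* For $y\in Y_i(h)$ let

$$\varphi_i(h,y)=\sup\{f_i(x):x\in S_{i+1}(h,y)\},$$

with $\varphi_i(h,y)=+\infty$ if $S_{i+1}(h,y)$ is empty. Then $S_i(h)$ is the union of the sets $S_{i+1}(h,y)$ over those $y$ at which $\varphi_i(h,\cdot)$ is finite and minimal. The *weak value* is $\inf_{y\in Y_1}\varphi_1(y)$.

(b) *Optimistic convention.* $S_i(h)$ is the set of minimizers of $f_i$ on $\bigcup_{y\in Y_i(h)}S_{i+1}(h,y)$. The *optimistic value* is the infimum of $f_1$ on $\bigcup_{y\in Y_1}S_2(y)$.

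The *threshold problem* asks whether the value is at most a given rational number $\alpha$. For $k=2$, convention (a) gives the problem of [21]. The assumptions of that paper correspond to the following one.

**(A)** For every $i$ and every $h\in H_{i-1}$, the set $Y_i(h)$ is nonempty and bounded.

Under (A), induction on $i$ shows that $H_i$ has a trivial recession cone, so it is a polytope.

**Definition 2.2.** (a) An instance is *zero-sum* if $f_i\in\{f,-f\}$ for all $i$, where $f=f_1$.

(b) An instance is a *$C$-chain* if it satisfies (A) and the following conditions:

- All variables are restricted to $[0,1]$.
- Each level has at most $C$ variables and $C$ constraints.
- The constraints of level $i$ involve only $x_{i-1}$ and $x_i$.
- All data have absolute value at most $C$.

For a zero-sum instance put $V_{k+1}=f$. Let $V_i(h)$ be the minimum of $V_{i+1}(h,\cdot)$ on $Y_i(h)$ if $f_i=f$, and the maximum otherwise.

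**Lemma 2.1.** For a zero-sum instance satisfying (A), these extrema are attained, and $V_i$ is Lipschitz on $H_{i-1}$ with a constant $2^{N^{O(1)}}$. Under either convention, $S_i(h)$ is nonempty and $f=V_i(h)$ on it. In particular, both values equal $V_1$.

*Proof.* Use the maximum norm. By Hoffman's bound [11] and Cramer's rule, there is a number $\chi$ with $1\le\chi\le2^{N^{O(1)}}$ and the following property. For $h,h'\in H_{i-1}$, each point of $Y_i(h)$ is within $\chi\|h-h'\|$ of $Y_i(h')$.

If $V_{i+1}$ is $\Lambda$-Lipschitz, its extrema on $Y_i(h)$ are therefore attained, and $V_i$ is $\chi\Lambda$-Lipschitz. If, moreover, each $S_{i+1}(h,y)$ is nonempty and $f=V_{i+1}(h,y)$ on it, then under both conventions $S_i(h)$ is the union of these sets over the extremizers $y$. Backward induction gives all the claims. ∎

## 3. Two transformations

### 3.1 From multilevel problems to real addition

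**Lemma 3.1.** Under either convention, the threshold problem belongs to AEXP(poly). Assumption (A) is not needed.

*Proof.* Let $E_i=\bigcup_hS_i(h)\subseteq\mathbb R^n$, so that $E_{k+1}=H_k$. Let $U_i(x,\theta)$ be the formula

$$\forall x'\,\big[(x'\in E_{i+1}\wedge x'_{\le i}=x_{\le i})\to f_i(x')\le\theta\big].$$

For $x\in E_{i+1}$ it says that $\varphi_i(x_{\le i})\le\theta$. Under the weak convention, $x\in E_i$ is thus equivalent to

$$x\in E_{i+1}\ \wedge\ \exists\theta\,U_i(x,\theta)\ \wedge\ \forall x'',\theta\,\big[(x''\in E_{i+1}\wedge x''_{<i}=x_{<i}\wedge U_i(x'',\theta))\to U_i(x,\theta)\big].$$

Under the optimistic convention, it is equivalent to

$$x\in E_{i+1}\ \wedge\ \forall x'\,\big[(x'\in E_{i+1}\wedge x'_{<i}=x_{<i})\to f_i(x)\le f_i(x')\big].$$

Call the relevant formula $\Gamma_i(x)$. It mentions $E_{i+1}$ at most five times. Direct substitution would give a formula of exponential length, which we avoid by the standard device of [8].

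We construct a formula $T_i(x,t)$ saying that $t$ is the 0–1 indicator of $x\in E_i$. This is immediate for $i=k+1$. For smaller $i$, put

$$(t=1\wedge\Gamma_i(x))\vee(t=0\wedge\neg\Gamma_i(x))$$

into prenex form $\mathcal Q\,\Theta$. Let $z^j\in E_{i+1}$, for $j\le J\le10$, be the atoms of $\Theta$ that mention $E_{i+1}$. Replace them by $t_j=1$ to obtain $\Theta'$, and define

$$T_i(x,t):\quad \mathcal Q\ \exists t_1,\dots,t_J\Big[\Theta'\wedge\forall z,t'\Big(\bigvee_j(z=z^j\wedge t'=t_j)\to T_{i+1}(z,t')\Big)\Big].$$

The second conjunct forces each $t_j$ to be the correct indicator. Since $T_{i+1}$ occurs only once, $T_2$ has polynomial length.

The weak value is at most $\alpha$ if and only if, for every $\theta>\alpha$, some $x\in E_2$ satisfies $U_1(x,\theta)$. For the optimistic value, replace $U_1(x,\theta)$ by $f_1(x)\le\theta$. Multiplication by an integer written in binary can be expressed by repeated doubling and addition. We obtain in polynomial time a sentence of real addition, and (F1) applies. ∎

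### 3.2 From verification games to multilevel problems

**Definition 3.1.** A *verification game* has states in $[0,1]^d$ and initial state $s_0=0$. It is specified by *tests* $\mathcal C_1,\dots,\mathcal C_T\subseteq\mathbb R^{2d+1}$. Each test is a union $\mathcal C_t=\bigcup_c\mathcal C_{t,c}$ of one or more polyhedra, finitely many in all, given by non-strict integer inequalities.

In round $t$, Challenger chooses $\xi_t\in[0,1]$, and then Prover chooses $s_t\in[0,1]^d$. We say that *Prover wins* if he has a strategy ensuring $(s_{t-1},\xi_t,s_t)\in\mathcal C_t$ for every $t$.

We associate with the game a zero-sum instance with $2T+2$ levels. All its variables lie in $[0,1]$.

- Level 1 chooses a number $\tau$ and the vector $s_0=0$. Each later level holds a copy of $\tau$, tied by an equation to the preceding copy.
- Level $2t$, for $1\le t\le T+1$, chooses $\xi_t$ and holds a copy of $s_{t-1}$. If $t\ge2$, it also chooses a *fine* $y_{t-1}$ subject to
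$$y_{t-1}\le\tau,\qquad y_{t-1}\le e_{t-1,c}\quad\text{for all }c.$$
- Level $2t+1$, for $1\le t\le T$, chooses $s_t$ and one number $e_{t,c}$ for each polyhedron $\mathcal C_{t,c}$. Each inequality $a^{\top}z\le\beta$ of that polyhedron gives the constraint
$$a^{\top}(s_{t-1},\xi_t,s_t)-\beta\le(\|a\|_1+|\beta|)\,e_{t,c}.$$

Odd levels minimize $f=y_1+\dots+y_T$, and even levels maximize it. Because of the copies, each constraint involves only two consecutive levels. Assumption (A) holds, since zero fines and $e_{t,c}=1$ are always feasible. Let $V(\tau)\ge0$ be the value when $\tau$ is fixed.

**Lemma 3.2.** We have $V(0)=0$. For $0<\tau\le1$, we have $V(\tau)=0$ if and only if Prover wins.

*Proof.* If $\tau=0$, all fines vanish. If Prover wins, the odd levels follow his strategy. They set $e_{t,c}=0$ for a polyhedron containing $(s_{t-1},\xi_t,s_t)$ and $e_{t,c}=1$ for the others. Again all fines vanish.

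Conversely, suppose that $\tau>0$ and $V(\tau)=0$. Let the odd levels play optimally, which is possible by Lemma 2.1. Let the even levels play Challenger's numbers and always impose the largest feasible fine. Every such play has $f=0$, so $\min\{\tau,\min_ce_{t,c}\}=0$ for every $t$. Hence some $e_{t,c}$ is zero, and test $t$ is passed. This describes a winning strategy for Prover. ∎

## 4. Reduction of alternating computations to a multilevel problem

Fix integers $B\ge2$ and $q\ge2$, and put $\varepsilon_j=B^{-q^j}$. A word $\sigma=\sigma_0\sigma_1\cdots$ over the digits $\{0,\dots,B-1\}$ is stored as the number

$$\langle\sigma\rangle=\sum_p\sigma_pB^{-p-1}.$$

**Definition 4.1.** The relation $R_j(X,a,g,u,v)$ holds on $[0,1]^5$ if there are a word $\sigma$ of length $q^j$ and an integer $p$ with $0\le p<q^j$ such that

$$X=\langle\sigma\rangle,\qquad a=p/q^j,\qquad g=\sigma_p/B,\qquad v=\varepsilon_ju.$$

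Thus $R_j$ certifies one digit of a long word and one multiplication by a very small number. The zero tuple satisfies every $R_j$. The relation $R_0$ is a union of $B$ polyhedra.

**Lemma 4.1.** $R_{j+1}(X,a,g,u,v)$ holds if and only if there are numbers $a'$, $P_i,g_i,z'_i$ $(0\le i<q)$ and $z_i,u_i$ $(0\le i\le q)$ in $[0,1]$ such that

$$z_0=X,\quad z_q=0,\quad u_0=u,\quad u_q=v,\quad z_i=P_i+z'_i\ \ (0\le i<q), \tag{1}$$

$$qa=i+a'\ \text{ and }\ g=g_i\quad\text{for some }0\le i<q, \tag{2}$$

$$R_j(P_i,a',g_i,z_{i+1},z'_i)\ \text{ and }\ R_j(0,0,0,u_i,u_{i+1})\quad(0\le i<q). \tag{3}$$

*Proof.* Suppose that (1)–(3) hold. Then $v=\varepsilon_j^qu=\varepsilon_{j+1}u$. Also $z_i=P_i+\varepsilon_jz_{i+1}$, so $X=\sum_{i<q}\varepsilon_j^iP_i$. Each $P_i$ stores a word of length $q^j$, and hence $X$ stores their concatenation.

By (3), $a'=p'/q^j$ for an integer $0\le p'<q^j$. For the index $i$ in (2), we get $a=(iq^j+p')/q^{j+1}$. The number $Bg$ is digit $p'$ of block $i$, which is digit $iq^j+p'$ of the concatenation.

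Conversely, cut the word into $q$ equal blocks and write $p=iq^j+p'$. Let $P_0,\dots,P_{q-1}$ store the blocks, and let $a'=p'/q^j$. Conditions (1) and (3) then determine the remaining numbers. They lie in $[0,1]$ and satisfy (2). ∎

In the games below, five coordinates of the state form a *register* $\rho$. In describing a round we name the coordinates that may change. Its test also requires all other coordinates to stay unchanged.

**Lemma 4.2.** For every $\ell\ge0$ there is a sequence of $2\ell+1$ rounds, called the *audit*, whose tests Prover can guarantee to pass if and only if $R_\ell(\rho)$ holds at its start. It uses $O(q)$ coordinates.

*Proof.* For $\ell=0$, use the single test $R_0(\rho)$. The audit for $j+1$ consists of two rounds followed by the audit for $j$.

In the first round, Prover writes the numbers of Lemma 4.1. The test is (1)–(2), which is a union of $q$ polyhedra. Let $\pi_1,\dots,\pi_{2q}$ be the tuples in (3). In the second round, he replaces the register by $\rho'$, subject to

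$$\bigvee_{c=1}^{2q}\big[c-1\le2q\xi\le c\ \wedge\ \rho'=\pi_c\big].$$

For every $\xi$, Prover can load one of the tuples. By choosing the midpoint of an interval, Challenger can force any given tuple. By induction, Prover therefore succeeds exactly when he can satisfy (1)–(3), and Lemma 4.1 applies. The same working coordinates are reused for every $j$. ∎

One audit can check many statements. Let $\pi$ be a 5-tuple whose entries are constants or coordinates outside the register. To *assert* $\pi$ is to play a round in which only the register may change, with the test

$$[\,2\xi\le1\wedge\rho'=\rho\,]\ \vee\ [\,2\xi\ge1\wedge\rho'=\pi\,].$$

Consider a game that ends with the audit for $\ell$ and otherwise mentions the register only in assertions. Its *ideal version* omits the audit and replaces each assertion of $\pi$ by the requirement $R_\ell(\pi)$.

**Lemma 4.3.** Prover wins such a game if and only if he wins its ideal version.

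*Proof.* If Prover follows a winning strategy for the ideal version, the register always contains the zero tuple or a tuple satisfying $R_\ell$. He then passes the audit.

Conversely, take a winning strategy for the actual game, and let Challenger choose $\xi=0$ in all assertions. Suppose that some such play reaches the assertion of a tuple violating $R_\ell$. Challenger could choose $\xi=1$ there and $\xi=0$ in all later assertions. That tuple would reach the audit, contradicting Lemma 4.2. Hence the strategy wins the ideal version. ∎

We now simulate a fixed alternating machine $M$. Standard transformations, which at most square the running time up to a constant factor, give $M$ the following form.

- It has one tape. It starts on cell 1 with the input in cells $1,\dots,m$ and never visits cell 0.
- It halts on cell 1 over a blank, in a unique accepting or a unique rejecting state.
- Each other state is existential or universal. Each step is either deterministic or a binary choice of the next state, without writing or moving.

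**Lemma 4.4.** Let $\ell$ be even, $W=q^{\ell/2}$ and $L=W^2$. Let $w$ be an input of length $m\le W-2$. Suppose that every computation of $M$ on $w$ has at most $W-3$ steps and at most $r$ alternating blocks, the first being existential and possibly empty.

Then there is a verification game with $7r+2\ell+4$ rounds that Prover wins if and only if $M$ accepts $w$. The state has $O(q)$ coordinates. Each test consists of $O(q)$ polyhedra with $O(q)$ inequalities each. All coefficients are $O(q)$, except in three equations of the first round. The implied constants depend only on $M$, and the game is constructible in time polynomial in $m,r,\ell,q$, with a degree independent of $M$.

*Proof.* *Step 1: a recurrence for the computation.* A cell contains either a tape symbol or a pair consisting of a state and a tape symbol. Number these contents $0,\dots,B-1$, with 0 for the blank. A configuration is then a word of length $W$. Cells 0 and $W-1$ never carry the head.

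Divide the computation into phases $i=1,\dots,r$ of $W$ steps each. In an odd phase, the machine moves when its state is existential and stands still otherwise. In an even phase, it moves only when its state is universal.

Let $F_i(\gamma_{-1},\gamma_0,\gamma_1,\beta)$ be the next content, in phase $i$, of a cell containing $\gamma_0$ with neighbors $\gamma_{-1},\gamma_1$. The parity of the digit $\beta$ resolves a binary choice. Such a choice affects only the cell under the head. A neighbor affects $F_i$ only if it carries the head. Define $F_i$ arbitrarily on triples with more than one head.

Let $\sigma^0$ be the initial configuration, padded with zeros to length $L$. Given words $\beta^1,\dots,\beta^r$ of length $L$, define words $\sigma^i$ of length $L$ by

$$\sigma^i_p=F_i\big(\sigma^i_{p+W-1},\sigma^i_{p+W},\sigma^i_{p+W+1},\beta^i_p\big),\qquad p=L-1,\dots,0, \tag{4}$$

where $\sigma^i_{L+p}$ stands for $\sigma^{i-1}_p$.

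Cut $\sigma^i$ into $W$ rows of length $W$. Its last row is the successor of the first row of $\sigma^{i-1}$, and each other row is the successor of the row after it. The neighbors read across the ends of rows have no effect, because they do not carry the head. So the first row of $\sigma^i$ is the configuration after phase $i$.

Different steps use different digits of $\beta^i$, so every sequence of choices can occur. Therefore $M$ accepts $w$ if and only if

$$\exists\beta^1\,\forall\beta^2\,\exists\beta^3\cdots:\quad\sigma^r_1=\gamma^*, \tag{5}$$

where $\gamma^*$ is the digit for the accepting state over a blank.

*Step 2: the game.* The first round loads

$$X=\langle\sigma^0\rangle,\qquad\lambda=1/L,\qquad\mu=W/L, \tag{6}$$

and lets Prover write a number $\varepsilon$. The second round asserts $(0,0,0,1,\varepsilon)$. Each phase $i$ then takes seven rounds.

(a) In one round, the current $X$ is copied to $X^{\rm old}$, and Prover writes a new $X$ and a number $Z$. If $i$ is even, the test requires $Z\le\xi\le Z+\varepsilon$.

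(b) In one round, Prover writes $a,g,g'$ and $X_\nu,a_\nu,g_\nu$ for $\nu=-1,0,1$. The test requires

$$a\le\xi\le a+\lambda,$$

$$(X_\nu,a_\nu)\in\{(X,\ a+\mu+\nu\lambda),\ (X^{\rm old},\ a+\mu+\nu\lambda-1)\}\quad\text{for each }\nu,$$

and that $B(g_{-1},g_0,g_1,g',g)$ belongs to the graph of $F_i$. This test is a union of $8B^4$ polyhedra.

(c) Five rounds assert $(X,a,g,0,0)$, $(Z,a,g',0,0)$ and the three tuples $(X_\nu,a_\nu,g_\nu,0,0)$.

After the last phase, the game asserts $(X,\lambda,\gamma^*/B,0,0)$ and ends with the audit for $\ell$. The size bounds follow from this description.

*Step 3: correctness.* By Lemma 4.3 it suffices to analyze the ideal version, in which $\varepsilon=B^{-L}$.

Suppose that (5) holds. In an odd phase, Prover takes $Z=\langle\beta^i\rangle$ for a winning choice of $\beta^i$. In an even phase, he takes any word $\beta^i$ with $\langle\beta^i\rangle\le\xi\le\langle\beta^i\rangle+\varepsilon$ and again puts $Z=\langle\beta^i\rangle$. Such a word exists for every $\xi\in[0,1]$. In both cases he writes $X=\langle\sigma^i\rangle$. In (b), he chooses an integer $0\le p<L$ with $p/L\le\xi\le(p+1)/L$ and reports the digits occurring in (4). All requirements are met.

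Conversely, fix a winning strategy for Prover. Suppose inductively that phase $i$ starts with $X=\langle\sigma^{i-1}\rangle$, and consider his reply $(X,Z)$ in (a). Because of (c), both numbers store words of length $L$. Call the second word $\beta^i$. If $i$ is even, Challenger can force any prescribed word $\beta$ by choosing $\xi=\langle\beta\rangle+\varepsilon/2$.

After $X$ and $Z$ are fixed, Challenger can force any position $p$ by choosing $\xi=(p+\tfrac12)/L$ in (b). By (c), each $a_\nu$ belongs to $\{0,1/L,\dots,(L-1)/L\}$. Hence $X_\nu$ is the new word if $p+W+\nu<L$, and the old word otherwise. The reported digits are correct, so the word stored in $X$ satisfies (4) at $p$.

Since this holds for every $p$, we have $X=\langle\sigma^i\rangle$. The final assertion gives $\sigma^r_1=\gamma^*$. Thus Prover's strategy supplies the existential choices in (5). ∎

We can now prove the main result.

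**Theorem 4.1.** When the number of levels is part of the input, the threshold problem is AEXP(poly)-complete under both conventions. Moreover, there is a constant $C$ for which the following problems are AEXP(poly)-hard:

1) deciding whether a zero-sum $C$-chain has value at most 0;

2) deciding whether a $C$-chain has weak value 0 or 1, given that it has one of these values;

3) deciding whether a $C$-chain has optimistic value 0 or $-1$, given that it has one of these values.

*Proof.* Membership is Lemma 3.1. For hardness, fix a machine for an AEXP(poly)-complete language. Apply Lemma 4.4 with $q=2$ and with $r,\ell$ polynomial in $m$.

The three long constants in (6) can be generated in $O(m+\ell)$ additional rounds with bounded coefficients. For $X$, use updates $X\leftarrow(\text{digit}+X)/B$. For $\lambda$ and $\mu$, start from 1 and halve repeatedly. The instance of Section 3.2 is then a $C$-chain, with $C$ depending only on the fixed machine. Adding the constraint $\tau=1$ and applying Lemma 3.2 proves 1).

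For 2), leave $\tau$ free in $[0,1]$. Put on top a new leader with one variable, fixed at 0, and with cost $\tau$. By Lemmas 2.1 and 3.2, the values of $\tau$ in the rational outcomes of the lower levels form the set

$$\arg\min_{\tau\in[0,1]}V(\tau)=\begin{cases}[0,1]&\text{if Prover wins},\\ \{0\}&\text{otherwise}.\end{cases}$$

The weak value is 1 in the first case and 0 in the second. For 3), give the new leader the cost $-\tau$. ∎

The next theorem uses no complexity-theoretic hypothesis.

**Theorem 4.2.** There are constants $C$, $k_0$ and $\delta>0$ with the following properties.

1) The threshold problem for zero-sum $C$-chains cannot be solved in polynomial time with an oracle from the polynomial hierarchy. In particular, it has no polynomial-time reduction to disjoint bilinear or mixed-integer linear programming.

2) No nondeterministic algorithm recognizes its yes-instances in time $O(2^{\delta k})$.

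3) For each fixed $k\ge k_0$, no nondeterministic algorithm recognizes the yes-instances among $k$-level zero-sum problems satisfying (A) in time $O(N^{\delta k})$.

*Proof.* 1) Otherwise, Theorem 4.1 would give $\mathrm{AEXP(poly)}\subseteq\Sigma^p_j$ for some $j$. This contradicts the usual diagonal argument. An exponential-time machine with a constant number of alternations can simulate any given polynomial-time $\Sigma_j$ machine on a sufficiently padded description of itself, with the quantifiers and the answer reversed. The threshold problems of the two single-level classes named in the statement belong to NP.

2) Take the first language in (F2). The reduction of Theorem 4.1 applies with $r=1$ and $\ell=O(m)$, and it produces at most $c_1m$ levels for a constant $c_1$. Enlarge $C$ to accommodate this machine. If $\delta\le1/(2c_1)$, an algorithm as in 2) would place the language in $\mathrm{NTIME}(2^{m/2})$.

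3) Put $a=\lfloor(k-32)/16\rfloor$ and take a language in $\mathrm{NTIME}(m^a)\setminus\mathrm{NTIME}(m^{a-1})$. It has a one-tape machine running in time $O(m^{2a})$. For large $m$, apply Lemma 4.4 with $q=m$, $r=1$ and $\ell=4a+2$, and then Lemma 3.2 with $\tau=1$.

This gives $16a+32\le k$ levels, which we pad with trivial ones. The instance is constructed in time $O(m^{c_2})$, where $c_2$ does not depend on $k$. If $\delta\le1/(20c_2)$, an algorithm as in 3) would recognize the language in time $O(m^{c_2}+m^{k/20})$. For large $k$ this is $O(m^{a-1})$, a contradiction. ∎

## 5. Precision and approximation

### 5.1 The length of the optimal value

The preceding construction depends on numbers with exponentially many digits. We now measure how quickly the required precision grows with the number of levels.

**Theorem 5.1.** 1) For all $k,q\ge2$ there is a $k$-level zero-sum instance satisfying (A), with $O(kq)$ variables and constraints and integer data of magnitude $O(q)$, whose value satisfies

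$$0<V_1\le2^{-q^{k-1}}.$$

2) Fix $k\ge2$. Consider a $k$-level zero-sum instance satisfying (A), with $n$ variables and integer data of magnitude at most $\Delta$, where $\Delta\ge1$. Its value is a ratio of integers with $O(n^{k-1}\log(2n\Delta))$ binary digits.

*Proof.* 1) Put $\varepsilon_j=2^{-q^j}$ and $G_1(u,w)=\max\{0,\varepsilon_1u-w\}$ on $[0,1]^2$. For $1\le j\le k-2$ define

$$G_{j+1}(u,w)=\begin{cases}\min_v\max_{1\le i\le q}G_j(v_{i-1},v_i)&\text{if $k-j$ is even},\\ \max_v\min_{1\le i\le q}G_j(v_{i-1},v_i)&\text{if $k-j$ is odd}.\end{cases}$$

Here $v_0=u$ and $v_q=w$, while $v_1,\dots,v_{q-1}$ range over $[0,1]$. Each $G_j$ is 1-Lipschitz for the $\ell_1$ norm. We claim that

$$0\le G_j(u,w)\le\max\{0,\varepsilon_ju-w\},\qquad G_j(u,w)>0\ \text{ if }\varepsilon_ju>w. \tag{7}$$

For the induction step, put $d_i=\varepsilon_jv_{i-1}-v_i$ and $d=\varepsilon_{j+1}u-w$. Then

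$$d=\sum_{i=1}^q\varepsilon_j^{q-i}d_i.$$

In the min–max case, the choice $v_i=\varepsilon_j^iu$ for $i<q$ gives $d_1=\dots=d_{q-1}=0$ and $d_q=d$. This proves the upper bound. If $d>0$, every $v$ has some $d_i>0$, so the attained minimum is positive.

In the max–min case, every $v$ has $\min_id_i\le\max\{0,d\}$, which proves the upper bound. If $d>0$, take $v_i=(\theta\varepsilon_j)^iu$ for $i<q$, with $\theta<1$ close to 1. Then all $d_i$ are positive. This proves (7).

It remains to realize $G_{k-1}(1,0)$ with $k$ levels. Odd levels minimize and even levels maximize. Each level $i\le k-1$ chooses a pair $\pi_i\in[0,1]^2$, with $\pi_1$ fixed at $(1,0)$. If $i\le k-2$, it also chooses the inner entries of a sequence $v^i\in[0,1]^{q+1}$ whose endpoints are $\pi_i$. Let

$$D_i=\min_{1\le c\le q}\|\pi_i-(v^{i-1}_{c-1},v^{i-1}_c)\|_1,\qquad \Phi=G_1(\pi_{k-1})+\sum_{i=2}^{k-1}(-1)^{i+1}D_i.$$

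If $G$ is 1-Lipschitz, the minimum of $G(\pi_i)+D_i$ over $\pi_i$ equals $\min_cG(v^{i-1}_{c-1},v^{i-1}_c)$. Likewise, the maximum of $G(\pi_i)-D_i$ equals the corresponding maximum over $c$. By backward induction, the game with payoff $\Phi$ has value $G_{k-1}(1,0)$.

Finally we make the payoff linear. Level $k-1$ computes the product with $\varepsilon_1$ by $q$ halving equations. For convex functions $\psi_1,\dots,\psi_q$ we have

$$\min_c\psi_c=\sum_c\psi_c-\max_c\sum_{c'\ne c}\psi_{c'}.$$

Hence $\Phi=\Phi^+-\Phi^-$, where $\Phi^+$ and $\Phi^-$ are convex and built from absolute values, sums and maxima. Each is the minimum of a linear function over its own $O(kq)$ epigraph variables, subject to $O(kq)$ inequalities. Bound the variables for absolute values and for $G_1$ above by 1, and the others by $2q$.

Of the levels $k-1$ and $k$, give the variables of $\Phi^+$ to the minimizing one and those of $\Phi^-$ to the maximizing one. The resulting linear instance satisfies (A) and has value $G_{k-1}(1,0)$. Now apply (7).

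2) Say that an affine function has *length* at most $b$ if it can be written as $(a^{\top}h+\beta)/\omega$ with integers of magnitude at most $2^b$. Put $b^*=\log_2(2n\Delta)$. We show that each $V_i$ agrees at every point with one of finitely many affine functions, its *pieces*, and we bound their length $l_i$. We start from $l_{k+1}\le b^*$.

Fix $h$. Subdivide $Y_i(h)$ by the hyperplanes on which two pieces of $V_{i+1}(h,\cdot)$ agree. By continuity, $V_{i+1}(h,\cdot)$ is affine on each cell. Its extremum is therefore attained at a vertex of the subdivision.

Such a vertex solves a nonsingular system of at most $n$ equations. Each equation is a constraint or an equality of two pieces, so the matrix does not depend on $h$. Cramer's rule and substitution into a piece give finitely many pieces for $V_i$, with

$$l_i=O\big(n(l_{i+1}+b^*)\big).$$

In particular, $l_k=O(nb^*)$.

The last two levels cost only one factor $n$ together. If they optimize in the same direction, they form a single linear program. Otherwise, level $k-1$ minimizes a concave function or maximizes a convex one, because $V_k$ is the value function of a linear program. Its optimum is then attained at a vertex of $Y_{k-1}(h)$ itself. In both cases $l_{k-1}=O(nb^*)$. The remaining $k-2$ steps give $l_1=O(n^{k-1}b^*)$. ∎

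For fixed $k$, the denominator in part 1) has $\Omega(n^{k-1})$ digits, so the exponent in part 2) is exact. For $q=2$, an instance with $O(k)$ variables and constraints has a value with at least $2^{k-1}$ digits. Finite optimal values of rational disjoint bilinear and mixed-integer linear programs have polynomial encoding length. Any such program with this value therefore has size $2^{\Omega(k)}$, however much time is spent constructing it.

### 5.2 Comparison of weak and zero-sum problems

**Theorem 5.2.** Given a zero-sum instance satisfying (A) and an integer $t\ge1$, the value can be computed to within $2^{-t}$ in space polynomial in $N+t$.

*Proof.* Let $\Lambda=2^{N^{O(1)}}$ bound the Lipschitz constants in Lemma 2.1. Let $\eta$ be the largest power of two with $2k\Lambda\eta\le2^{-t}$. The polytope $H_k$ lies in a box of radius $2^{N^{O(1)}}$. Cover this box by a grid of mesh $\eta$.

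For $h\in H_{i-1}$ and a grid point $g$ in the space of level $i$, compute an optimal vertex of the linear program

$$\min\{\theta:\ y\in Y_i(h),\ \|y-g\|_\infty\le\theta\}.$$

Restrict level $i$ to the points $y$ obtained in this way. They are feasible, and every point of $Y_i(h)$ is within $2\eta$ of one of them. By backward induction, the restriction changes the value by at most $2k\Lambda\eta$.

The matrix of this linear program does not depend on $h$ or $g$. By Cramer's rule, each level multiplies a common denominator of the history and the grid by at most $2^{N^{O(1)}}$. All restricted histories thus have polynomial length. A depth-first evaluation of the restricted game uses polynomial space. ∎

For two levels, the value of the weak problem with leader's cost $c^{\top}x+d_1^{\top}y$ and follower's cost $d_2^{\top}y$ equals

$$\min_{x\in Y_1,\ w\in Y_2(x)}\ \max\{c^{\top}x+d_1^{\top}y:\ y\in Y_2(x),\ d_2^{\top}y\le d_2^{\top}w\}.$$

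This zero-sum problem satisfies (A) whenever the original problem does. Dualizing its inner maximum gives the main disjoint bilinear program of [21]; see also [20]. For deep hierarchies, even this first step of the reduction is unlikely to survive.

**Corollary 5.1.** Unless PSPACE = AEXP(poly), no polynomial-time algorithm transforms every weak linear multilevel instance satisfying (A) into a zero-sum instance satisfying (A), with any number of levels, whose value differs by at most $1/4$.

*Proof.* Such an algorithm, followed by Theorem 5.2 with $t=3$, would solve problem 2) of Theorem 4.1 in polynomial space. ∎

## 6. A principal-agent hierarchy

Large penalty parameters were the motivation for the reduction in [21]. The following example shows how large they can become in a hierarchy.

A principal delegates a task to $k$ agents, who act in turn. The agents are the levels in Theorem 5.1, part 1), with $q=2$. The only change is that the first agent chooses $\pi_1=(\tau,0)$ with $\tau\in[0,1]$. The number $\tau$ is the principal's loss. The model has $O(k)$ variables and constraints, and its coefficients are bounded integers.

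After all other decisions are optimized, the first agent's cost is $G(\tau)=G_{k-1}(\tau,0)$. By (7),

$$G(0)=0,\qquad 0<G(\tau)\le2^{-2^{k-1}}\quad(0<\tau\le1).$$

The agent's only optimal choice is $\tau=0$, so the principal's weak value is 0.

A penalty method replaces the agent's optimality by a charge $\kappa\ge0$ on his optimality gap. It estimates the principal's worst loss as

$$\max_{0\le\tau\le1}\,[\tau-\kappa G(\tau)]\ \ge\ 1-\kappa\,2^{-2^{k-1}}.$$

An error of at most $1/2$ requires $\kappa\ge2^{2^{k-1}-1}$. With 41 agents, the parameter needs at least $2^{40}$ binary digits. Similarly, if the first agent is allowed an optimality tolerance of $2^{-2^{k-1}}$, the principal's worst loss rises from 0 to 1.

## 7. Conclusions and further study

With the number of levels in the input, the threshold problem for weak linear multilevel programming has the same complexity as the full first-order theory of real addition. This remains true when every level has bounded size and a nonempty compact feasible set. Polynomial-time reductions to disjoint bilinear programming, which exist for two levels, therefore cannot exist for arbitrarily many levels.

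Two questions remain. We have not tried to minimize the constant $C$, and it would be useful to know the smallest number of variables per level for which chains are hard. For fixed $k$, we have determined the exponent for the number of digits only in the zero-sum case. Whether $k-1$ is also the exact exponent for general weak problems is not settled here.
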